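\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,mathrsfs}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\In}{\mathcal{I}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Minimax kink estimation with long-range dependent errors\\ and a fractional Brownian predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Long-range dependent errors slow down the estimation of a kink (a jump in the first derivative of a regression function) on a regular grid, but not under an i.i.d.\ design. We describe the transition between these behaviours. The predictor is a fractional Brownian motion of index $H\in(0,1)$ sampled on $[0,1]$. The errors are independent of it and have spectral density of order $|\lambda|^{\alpha-1}$, $0<\alpha<1$. For functions of H\"older smoothness $s\ge2$ on each side of the kink, we determine the minimax rate in probability for all $H$ and $\alpha$, on the event that the local time at the kink is bounded below. The upper bound needs only second moments, with $\alpha$ and the function class known. The lower bound is for Gaussian errors. Long memory leaves the rate unchanged exactly when $H\le1/(2s+1)$. Above this threshold there are four further phases, and in three of them the rate does not involve $s$. We also find the pointwise minimax rate for the regression function, and both results cover the scaling of cointegrating regression. For Gaussian FARIMA errors we identify the local limit experiments at scales above the step size of the predictor: a memory parameter $d=(1-\alpha)/2$ in time becomes a memory parameter $\min(d/H,1)$ in space.
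\end{abstract}

\tableofcontents

\section{Introduction}

Consider observations $(X_i,Y_i)$, $1\le i\le n$, from the model
\begin{equation}\label{eq:model}
Y_i=\mu(X_i)+\varepsilon_i,\qquad X_i=\ell B(i/n).
\end{equation}
Here $B$ is a standard fractional Brownian motion with Hurst index $H\in(0,1)$, and the errors are long-range dependent (LRD) and independent of $B$. The scale $\ell=\ell_n$ is any deterministic sequence in $[1,n^H]$. The choice $\ell=1$ describes a continuously moving predictor that is sampled ever more finely. The choice $\ell=n^H$ makes $X_i$ a partial sum of fractional Gaussian noise, as in nonlinear cointegrating regression.

The function $\mu$ is continuous and its slope jumps at an unknown point $\theta$, called the kink. We ask how accurately $\theta$ can be located when the predictor and the errors are dependent at the same time.

\subsection{Existing Results}

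Let $\mu$ have smoothness $s$ away from the kink. In white noise the minimax rate for $\theta$ is $n^{-s/(2s+1)}$; see Goldenshluger et al.\ \cite{GTZ,GJTZ} and Cheng and Raimondo \cite{CR}. Now let the error covariances decay like $k^{-\alpha}$. In the fractional noise model, which represents the grid design $x_i=i/n$ (see \cite{Wang,SH}), Wishart \cite{W09,W11} showed that the rate deteriorates to $n^{-\alpha s/(2s+\alpha)}$.

The starting point of this article is the work of Wishart and Kulik \cite{WK}. With an i.i.d.\ design they recover the rate $n^{-s/(2s+1)}$ despite LRD errors. They treat stationary LRD predictors with i.i.d.\ errors as a separate model, and they give no lower bounds. A similar contrast is known for the estimation of $\mu$ itself: compare Hall and Hart \cite{HH} and Wang \cite{Wang} with Efromovich \cite{Ef}, Yang \cite{Yang} and Kulik and Raimondo \cite{KR}. Kernel estimators with stationary LRD predictors and LRD errors are studied in \cite{KL}.

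A grid design passes each location once, whereas a stationary design keeps returning to it after jumps of order one. The paths in \eqref{eq:model} lie between these extremes. For nonstationary predictors there is a limit theory for kernel estimators based on local time; see Wang and Phillips \cite{WP09,WP16} and Duffy \cite{Du}. The closest model that we know is that of Roa, Slaoui and Torres \cite{RST}. They prove consistency of a weighted Nadaraya--Watson estimator with a fractional Brownian covariate of index above $1/2$ and fractional noise, observed at random times. We know of no earlier minimax theory that links the roughness of the predictor to the memory of the errors.

We develop such a theory for \eqref{eq:model}. For $\ell=1$, the rate of \cite{WK} holds for small $H$, and the exponent of \cite{W09} is the limit as $H\uparrow1$. In between there are three regimes that occur at neither end. In these the information about $\theta$ comes from short increments of the path near the kink, and extra smoothness of $\mu$ does not help.

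\subsection{Article Outline}

Section~\ref{sec:prelim} gives the assumptions and Section~\ref{sec:main} the results. Section~\ref{sec:method} constructs the kink estimator and derives Theorem~\ref{thm:kink} from three lemmas. The lemmas and the remaining results are proved in Section~\ref{sec:app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Smoothness Assumptions}

Fix real numbers $s\ge2$ and $a,M>0$, and put $m=\lceil s\rceil-1$. Let $\mathscr G_s(M)$ be the set of $g:\R\to\R$ with $\|g^{(j)}\|_\infty\le M$ for $0\le j\le m$ and $|g^{(m)}(x)-g^{(m)}(y)|\le M|x-y|^{s-m}$. For such a function both $g$ and $g'$ are $M$-Lipschitz.

\begin{definition}
For $\theta\in[-1,1]$, we write $\mu\in\mathscr F_s(\theta)$ if there are $\mu_-,\mu_+\in\mathscr G_s(M)$ such that $\mu=\mu_-$ on $(-\infty,\theta]$, $\mu=\mu_+$ on $[\theta,\infty)$, and $|\mu_+'(\theta)-\mu_-'(\theta)|\ge a$. The sign of the kink is the sign of $\mu_+'(\theta)-\mu_-'(\theta)$.
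\end{definition}

We assume that this class is nonempty. In contrast to \cite{WK}, the higher derivatives of $\mu_-$ and $\mu_+$ need not agree at $\theta$.

\subsection{Dependence Assumptions}

The errors are centred, second-order stationary and independent of $B$, with $\Cov(\varepsilon_0,\varepsilon_k)=(2\pi)^{-1}\int_{-\pi}^\pi e^{ik\lambda}f_\varepsilon(\lambda)\,d\lambda$. Fix $\alpha\in(0,1)$. Upper bounds use the first of the following conditions and lower bounds use the second.
\begin{itemize}
\item[(A)] $f_\varepsilon(\lambda)\le C_\varepsilon|\lambda|^{\alpha-1}$ for some finite $C_\varepsilon$.
\item[(B)] The errors are Gaussian and $f_\varepsilon(\lambda)\ge c_\varepsilon|\lambda|^{\alpha-1}$ for some $c_\varepsilon>0$.
\end{itemize}
Both hold for fractional Gaussian noise of index $1-\alpha/2$. Both also hold for the Gaussian FARIMA$(0,d,0)$ process with $d=(1-\alpha)/2$, whose spectral density is
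\[
f_\alpha(\lambda)=|2\sin(\lambda/2)|^{\alpha-1}.
\]
Let $\Sigma_\alpha$ be the $n\times n$ covariance matrix belonging to $f_\alpha$. By the FARIMA covariance formula \cite{Ho}, its entries are $O((1+|i-j|)^{-\alpha})$. The same formula with parameter $-d$, together with $1/f_\alpha(0)=0$, gives
\begin{equation}\label{eq:bk}
\frac1{f_\alpha(\lambda)}=\sum_{k\ge1}b_k|e^{ik\lambda}-1|^2,\qquad
b_k=b_*\frac{\Gamma(k-d)}{\Gamma(k+1+d)}\sim b_*k^{\alpha-2},
\end{equation}
where $b_*=\Gamma(2-\alpha)\cos(\pi\alpha/2)/\pi$. All $b_k$ are positive.

The following quantities are used throughout:
\[
N=\frac n\ell,\qquad \Delta=\ell n^{-H}\le1,\qquad w_k=\Delta k^H,\qquad \kappa=\frac dH=\frac{1-\alpha}{2H}.
\]
Thus $N$ is the order of the number of design points in a unit interval, and $w_k$ is the standard deviation of $X_{i+k}-X_i$.

Let $L(z)$ be the local time of $B$ on $[0,1]$, that is, the density of its occupation measure. It has a continuous version \cite{Be}. Moreover $L(0)>0$ almost surely. Indeed, the events that the local time at zero on $[0,t]$ is positive increase with $t$ and, by self-similarity, have the same positive probability. They therefore coincide almost surely and are invariant under the scaling flow of $B$, which is ergodic.

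The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $n,\ell,\theta,\mu$ or on the number $K$ below. We write $G(X)$ for the vector $(G(X_i))_{i\le n}$, and $V$ for a standard normal variable with density $\phi$.

\section{Main Results}\label{sec:main}

For $0<r\le1$ define
\begin{equation}\label{eq:J}
e_r(w)=\min\{rw^2,\ r^2w,\ r^{2+1/s}\},\qquad J(r)=N\sum_{k\ge1}k^{\alpha-2}e_r(w_k).
\end{equation}
The function $J$ is continuous, $J(r)/r$ is nondecreasing, and $J(r)/r^3$ is nonincreasing. Put $\nu=\alpha\wedge(1-H)$. The lags with $w_k\ge1$ give $J(1)\ge cN\Delta^{2\kappa}=cn^\alpha\ell^{2\kappa-1}\ge cn^\nu$. Also $J(r)\le Cnr^2$. So for large $n$ there is a unique $\delta_n$ with
\begin{equation}\label{eq:delta}
J(\delta_n)=1,\qquad\text{and}\qquad cn^{-1/2}\le\delta_n\le Cn^{-\nu/3}.
\end{equation}
A kink that the predictor never visits cannot be located, so errors are counted only when the local time at the kink is not small.

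\begin{theorem}\label{thm:kink}
Let $\rho>0$, and let the suprema below run over $\theta\in[-1,1]$ and $\mu\in\mathscr F_s(\theta)$.
\begin{itemize}
\item[(i)] There is an estimator $\widehat\theta$, which uses $s,a,M,\alpha$ but not $H$ or $\ell$, such that under (A), for all $K\ge8$,
\[
\limsup_{n\to\infty}\ \sup\ P\big(|\widehat\theta-\theta|>K\delta_n,\ L(\theta/\ell)\ge\rho\big)\le C/K.
\]
\item[(ii)] Suppose that (B) holds and that $M/a$ exceeds a constant depending only on $s$. Then for all $K\ge2$, with the infimum over all estimators,
\[
\liminf_{n\to\infty}\ \inf_{\widetilde\theta}\ \sup\ P\big(|\widetilde\theta-\theta|\ge\delta_n/K,\ L(\theta/\ell)\ge\rho\big)\ge\tfrac12P(L(0)>\rho)-CK^{-1/2}.
\]
\end{itemize}
\end{theorem}

If $\ell\to\infty$, then $\inf_{|\theta|\le1}L(\theta/\ell)\to L(0)>0$, and (i) gives $\widehat\theta-\theta=O_p(\delta_n)$ with no restriction on the path.

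\begin{corollary}\label{cor:phases}
If $\ell=n^H$, then $\delta_n\asymp n^{-(1-H)s/(2s+1)}$ for every $\alpha$. If $\ell=1$, the order of $\delta_n$ is as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ll|l}
\text{Phase}&\multicolumn{2}{c|}{\text{Range}}&\text{Rate}\\ \hline
\mathrm{I}&H\le\frac1{2s+1}&&n^{-s/(2s+1)}\\
\mathrm{II}&H>\frac1{2s+1},&\kappa<\frac12&n^{-\alpha s/(2s+1-2\kappa)}\\
\mathrm{III}&\frac1{2s+1}<H\le\frac13,&\kappa>\frac12&n^{-(1-H)/2}\\
\mathrm{IV}&H>\frac13,&\frac12<\kappa<1&n^{-\alpha/(3-2\kappa)}\\
\mathrm{V}&H>\frac13,&\kappa>1&n^{-(1-2H)}\\ \hline
\text{boundary}&H>\frac1{2s+1},&\kappa=\frac12&(n^\alpha\log n)^{-1/2}\\
\text{boundary}&H>\frac13,&\kappa=1&(n^\alpha\log n)^{-1}
\end{array}
\]
\end{corollary}

Every rate outside phase I is polynomially slower than $n^{-s/(2s+1)}$. The threshold $H=1/(2s+1)$ at which long memory starts to matter is therefore the same for all $\alpha$. For a Brownian predictor the rate is $n^{-\alpha s/(2s+2\alpha-1)}$ when $\alpha>1/2$ and $n^{-\alpha/(1+2\alpha)}$ when $\alpha<1/2$.

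The same tools give the pointwise rate for a smooth regression function. Put
\[
\varrho_n=N^{-s/(2s+1)}\vee
\begin{cases}
(N\Delta^{2\kappa})^{-s/(2s+1-2\kappa)},&\kappa<1/2,\\
(n^{-\alpha}\log n)^{1/2},&\kappa=1/2,\\
n^{-\alpha/2},&\kappa>1/2.
\end{cases}
\]

\begin{theorem}\label{thm:point}
Fix $x_0\in\R$ and $\rho>0$. Under (A), a local polynomial estimator with a bandwidth depending on $n,\ell,H,\alpha,s$ satisfies
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{\mu\in\mathscr G_s(M)}P\big(|\widehat\mu(x_0)-\mu(x_0)|>K\varrho_n,\ L(x_0/\ell)\ge\rho\big)=0.
\]
Under (B), for all large $K$ and $n$,
\[
\inf_{\widetilde\mu}\sup_{\mu\in\mathscr G_s(M)}P\big(|\widetilde\mu-\mu(x_0)|\ge\varrho_n/K,\ L(x_0/\ell)\ge\rho\big)\ge\tfrac12P(L(x_0/\ell)\ge\rho)-C/K.
\]
\end{theorem}

The last theorem explains the role of $\kappa$ by computing the local Fisher information with its exact constant. Write $|g|_\beta^2=(2\pi)^{-1}\int|\widehat{g'}(\xi)|^2|\xi|^{2\beta-2}d\xi$, where $\widehat{g'}(\xi)=\int e^{-i\xi x}g'(x)\,dx$. Define
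\[
\big(\In_*(h),\,c_*\big)=
\begin{cases}
\big(Nh(\Delta/h)^{2\kappa},\ \ 2^{1-\kappa}\Gamma(1-\kappa)\,b_*/(1-\alpha)\big),&\kappa<1,\\
\big(Nh(\Delta/h)^2\log(h/\Delta),\ \ b_*/H\big),&\kappa=1,\\
\big(Nh(\Delta/h)^2,\ \ \sum_kb_kk^{2H}\big),&\kappa>1.
\end{cases}
\]

\begin{theorem}\label{thm:limit}
Let $h=h_n$ satisfy $\Delta/h\to0$ and $h/\ell\to0$. Let $g$ be Lipschitz with compact support; if $\kappa>1/2$, it is enough that $g'$ has compact support. Fix $x_0$ and put $g_n(x)=g((x-x_0)/h)$. Then
\begin{equation}\label{eq:info}
\E\left|\frac{g_n(X)^T\Sigma_\alpha^{-1}g_n(X)}{\In_*(h)}-c_*L(x_0/\ell)\,|g|_{\kappa\wedge1}^2\right|\longrightarrow0.
\end{equation}
Suppose also that the errors are Gaussian with $f_\varepsilon=f_\alpha$ and that $x_0/\ell\to z$. Under any $\mu_0$, the log-likelihood ratios of $\mu_0+\In_*(h)^{-1/2}g_n$ against $\mu_0$, indexed by $g$, converge in finite-dimensional distributions to
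\[
\{c_*L(z)\}^{1/2}\,W(g)-\tfrac12c_*L(z)\,|g|^2_{\kappa\wedge1}.
\]
Here $W$ is the isonormal Gaussian process for $|\cdot|_{\kappa\wedge1}$, independent of $B$.
\end{theorem}

For $\kappa<1/2$, the norm $|\cdot|_\kappa$ is a multiple of the Cameron--Martin norm of fractional noise of index $1/2+\kappa$. Locally, the data then behave like a fixed design regression whose errors have memory parameter $d/H$ in place of $d$. For $\kappa>1/2$ the spatial noise is itself a fractional Brownian motion, and for $\kappa\ge1$ it is an ordinary Brownian motion.

\begin{remark}
Take $\ell=1$, $H>1/3$, $\kappa>1/2$ and $\mu_\theta(x)=a(x-\theta)_+$. Let $h\asymp\delta_n$ solve $h^2\In_*(h)=1$, and apply Theorem~\ref{thm:limit} to $g_u(x)=a\{(x-u)_+-x_+\}$. Since $|g_u-g_{u'}|_\beta^2$ is a multiple of $|u-u'|^{3-2\beta}$, the limiting log-likelihood of $\theta+uh$ is a fractional Brownian motion in $u$ of index $3/2-(\kappa\wedge1)$, with a power drift and a scale set by $L(\theta)$. In phases IV and V the kink therefore behaves like a singular parameter in the sense of \cite{IH}.
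\end{remark}

\section{Kink estimation method}\label{sec:method}

The estimator locates $\theta$ by repeated bisection, using linear tests between convex hypotheses. Both devices are classical; see \cite{DL,GJN,JN}. What is particular to \eqref{eq:model} is the norm in which the hypotheses are compared, and the calculation of their distance along a rough path.

\subsection{The Energy of the Increments}

For $v\in\R^n$ put
\begin{gather*}
\En_k(v)=\sum_{i=1}^{n-k}(v_{i+k}-v_i)^2,\qquad \En(v)=\sum_{k=1}^{n-1}b_k\En_k(v)=v^T\Lambda v,\\
R(v)=\sum_{i=1}^nv_i^2\{i^{\alpha-1}+(n+1-i)^{\alpha-1}\}.
\end{gather*}
The symmetric matrix $\Lambda$ depends only on $n$ and $\alpha$.

\begin{lemma}\label{lem:energy}
For all $v\in\R^n$ we have $\En(v)\le v^T\Sigma_\alpha^{-1}v\le\En(v)+CR(v)$. Under (A), $\Var(v^T\Lambda\varepsilon)\le C\En(v)$.
\end{lemma}

All terms of $\En$ are nonnegative. Hence $\En(G(X))$ can be bounded below by counting the moves of the design between sets on which $G$ takes different values.

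\subsection{Probabilistic Behaviour of the Design}

Let $V_{i,k}=(X_{i+k}-X_i)/w_k$. For a Borel function $F\ge0$ on $\R^2$ and $1\le k<n$, put
\[
T_k(F)=\sum_{i=1}^{n-k}F(X_i,V_{i,k}),\qquad \overline F=\iint F(x,v)\phi(v)\,dv\,dx.
\]

\begin{lemma}\label{lem:count}
There are $C,\gamma>0$, depending only on $H$, with the following properties.
\begin{itemize}
\item[(a)] The density of $(X_i,V_{i,k})$ is at most $Cw_i^{-1}\phi(v)$, and $\E T_k(F)\le CN\overline F$.
\item[(b)] Suppose that $0\le F\le1$, that $F(x,v)=0$ for $x$ outside an interval $A$ of length $p$, and that each set $\{v:F(x,v)\ne0\}$ has Lebesgue measure at most $q$. Then for every $\theta\in\R$,
\[
\E\big|T_k(F)-NL(\theta/\ell)\overline F\big|\le CNpq\,\zeta^\gamma,\qquad
\zeta=\sup_{x\in A}\frac{|x-\theta|}\ell+\frac kn+\frac k{Npq}.
\]
\end{itemize}
\end{lemma}

Laws of large numbers of this kind are known; see Jeganathan \cite{Je} and Podolskij and Rosenbaum \cite{PR}. We need a polynomial error bound that allows growing lags and thin sets, so we include a proof.

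We record some consequences of (a). For Borel $G$,
\begin{equation}\label{eq:meanE}
\E\,\En(G(X))\le CN\sum_{k\ge1}k^{\alpha-2}\,\E\|G(\cdot+w_kV)-G\|_2^2.
\end{equation}
Next let $|G|\le1$, and let $G$ vanish outside an interval of length $Ch$ with $h\le\ell$. By the rearrangement inequality and $\sum_{i\le n}w_i^{-1}\le CN$, for every $t\ge1$,
\begin{equation}\label{eq:R0}
\E R(G(X))\le C\sum_{i\le n}i^{\alpha-1}\Big(1\wedge\frac h{w_i}\Big)\le C\sum_{i<t}i^{\alpha-1}+CNh\,t^{\alpha-1}.
\end{equation}
Put
\[
\tau=1\vee(h/\Delta)^{1/H},\qquad \In(h)=Nh\,\tau^{\alpha-1}=Nh\min\{1,(\Delta/h)^{2\kappa}\}.
\]
If $\tau>1$, then $\tau/(Nh)=(h/\ell)^{1/H-1}\le1$. Taking $t=\tau$ in \eqref{eq:R0}, or using $1\wedge y\le y^{\alpha/2}$ in its middle term, gives
\begin{equation}\label{eq:R}
\E R(G(X))\le C\min\{\In(h),\ n^\alpha(h/\ell)^{\alpha/2}\}.
\end{equation}

\subsection{Testing Step}

A \emph{cell} of level $j$ is a closed dyadic interval of length $2^{-j}$ in $[-1,1]$. Two disjoint cells of level $j$ are at distance at least $2^{-j}$. For a cell $I$ and a sign $\varsigma$, let $\mathcal C(I,\varsigma)\subset\R^n$ be the closed convex hull of the vectors $\mu(X)$, where $\mu\in\mathscr F_s(\theta)$ for some $\theta\in I$ and the kink has sign $\varsigma$. This set is compact.

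Let $I,I'$ be disjoint cells of the same level. Choose $v\in\mathcal C(I,\varsigma)$ and $v'\in\mathcal C(I',\varsigma')$ to minimise $\En(v-v')$, and call the minimum $D$. We say that $(I,\varsigma)$ \emph{beats} $(I',\varsigma')$ if
\[
(v-v')^T\Lambda\Big(Y-\frac{v+v'}2\Big)>0.
\]
This statistic does not depend on the choice of minimisers, and it changes sign when the two hypotheses are exchanged.

If $\mu(X)\in\mathcal C(I,\varsigma)$, then convexity and minimality give $(v-v')^T\Lambda(\mu(X)-v)\ge0$. The statistic is then at least $D/2+(v-v')^T\Lambda\varepsilon$. Under (A), Lemma~\ref{lem:energy} and Chebyshev's inequality yield
\begin{equation}\label{eq:test}
P\big((I,\varsigma)\text{ does not beat }(I',\varsigma')\,\big|\,B\big)\le C/D.
\end{equation}

\subsection{Localisation Step}

Put $j_0=\lceil\sqrt{\log_2n}\,\rceil$ and $j_1=\lceil\log_2n\rceil$. We select one cell at each level $j=j_0,\dots,j_1$.
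\begin{enumerate}
\item At level $j_0$ every cell is a candidate. At a later level the candidates are the halves of the previously selected cell and of its neighbours, so there are at most six.
\item A candidate $I$ wins if, for some $\varsigma$, the pair $(I,\varsigma)$ beats every $(I',\varsigma')$ in which $I'$ is a candidate disjoint from $I$. Select the leftmost winner, or the leftmost candidate if there is no winner.
\end{enumerate}
The estimator $\widehat\theta$ is the midpoint of the cell selected at level $j_1$.

For each $\theta\in[-1,1]$ fix nested cells $I_j\ni\theta$, one at each level. The next lemma is the central estimate.

\begin{lemma}[Separation]\label{lem:sep}
Fix $\rho>0$. There are events $\Omega_n(\theta)$, determined by $B$, with
\[
\sup_{|\theta|\le1}P\big(\{L(\theta/\ell)\ge\rho\}\setminus\Omega_n(\theta)\big)\to0,
\]
on which the following bounds hold for large $n$, for $I=I_j$, for every level-$j$ cell $I'$ disjoint from $I$, and for all signs.
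\begin{itemize}
\item[(a)] If $j=j_0$, then $D\ge n^{\nu/2}$.
\item[(b)] If $j>j_0$, $r=2^{-j}\ge\delta_n$ and $I'\subset[\theta-6r,\theta+6r]$, then $D\ge cJ(r)$.
\end{itemize}
\end{lemma}

\subsection{Rate of the Estimator}

\begin{proof}[Proof of Theorem~\ref{thm:kink}(i)]
Let $\varsigma$ be the true sign. Suppose that $I_j$ is a candidate and that $(I_j,\varsigma)$ beats all hypotheses on candidates disjoint from $I_j$. Then $I_j$ wins and no candidate disjoint from it wins. So the selected cell is $I_j$ or a neighbour, and $I_{j+1}$ is a candidate. The selected midpoint is within $\frac32 2^{-j}$ of $\theta$, and it moves by at most $\frac54 2^{-i}$ between levels $i$ and $i+1$. Hence $|\widehat\theta-\theta|\le4\cdot2^{-j}$, whatever happens at later levels.

Let $j_*$ be the largest $j$ with $2^{-j}\ge K\delta_n/8$. By \eqref{eq:delta}, $j_0<j_*<j_1$ for large $n$. Whenever $I_j$ is a candidate at a level $j>j_0$, all candidates lie within $6\cdot2^{-j}$ of $\theta$. By induction, $|\widehat\theta-\theta|\le K\delta_n$ unless one of the tests covered by Lemma~\ref{lem:sep} fails at some level $j\le j_*$.

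There are $O(2^{j_0})$ such tests at level $j_0$ and a bounded number at each later level. Also $J(r)\ge r/\delta_n$ for $r\ge\delta_n$. By \eqref{eq:test}, on $\Omega_n(\theta)$ the conditional probability of a failure is at most
\[
C2^{j_0}n^{-\nu/2}+C\sum_{j\le j_*}2^j\delta_n\le o(1)+C/K.\qedhere
\]
\end{proof}

\subsection{Optimality of the Rate}

Assume (B), and let $P_0,P_1$ be the laws under two regression functions with difference $G$. Let $\Sigma$ be the covariance matrix of the errors, so that $\Sigma^{-1}\le C\Sigma_\alpha^{-1}$. Given $B$, the total variation distance between the two laws is at most $\frac12\{G(X)^T\Sigma^{-1}G(X)\}^{1/2}$. By Lemma~\ref{lem:energy}, for every test $\psi$ and every event $\Omega$ determined by $B$,
\begin{equation}\label{eq:two}
P_0(\psi=1,\Omega)+P_1(\psi=0,\Omega)\ge P(\Omega)-C\big\{\E\,\En(G(X))+\E R(G(X))\big\}^{1/2}.
\end{equation}
Fix a smooth function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

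\begin{proof}[Proof of Theorem~\ref{thm:kink}(ii)]
As in \cite{GTZ,W11}, we move the kink and hide the resulting step by a smooth correction. Put $r=2\delta_n/K$, $h=r^{1/s}$ and
\[
\mu_0(x)=ax\chi(x)\ind_{\{x\ge0\}},\qquad
\mu_1(x)=\{ax\chi(x)-ar\chi(x/h)\}\ind_{\{x\ge r\}}.
\]
If $M/a$ is large enough, then $\mu_0\in\mathscr F_s(0)$ and $\mu_1\in\mathscr F_s(r)$. Their difference is $G(x)=a(x_+\wedge r)\chi(x/h)$, and
\[
\|G(\cdot+y)-G\|_2^2\le\min\big\{y^2\|G'\|_2^2,\ 2|y|\,\|G\|_\infty\|G'\|_1,\ 4\|G\|_2^2\big\}\le Ce_r(|y|).
\]
Since $e_r(w|V|)\le(1+V^2)e_r(w)$, \eqref{eq:meanE} gives $\E\,\En(G(X))\le CJ(r)$. The lags $k\ge\tau$ in \eqref{eq:J} show that $J(r)\ge cr^2\In(h)$. So \eqref{eq:R} gives $\E R(G(X))\le CJ(r)$ as well. Finally, $J(r)\le2/K$.

Apply \eqref{eq:two} with $\psi=\ind\{|\widetilde\theta|\ge r/2\}$ and $\Omega=\{L(0)\wedge L(r/\ell)\ge\rho\}$. By the continuity of $L$, $\liminf P(\Omega)\ge P(L(0)>\rho)$, which proves the claim.
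\end{proof}

\begin{remark}[Unknown scale function]
Let $\ell=1$ and $\kappa<1$, and replace the errors by $\sigma(X_i)\varepsilon_i$, where $\sigma$ is unknown, bounded and Lipschitz. The same estimator keeps its rate, in the sense that the left side in Theorem~\ref{thm:kink}(i) tends to zero as $K\to\infty$. To see this, put $S=\operatorname{diag}(\sigma(X_i))$, and let $Z<\infty$ be the H\"older constant of $B$ for an exponent $H'\in(d,H)$. We have $\sum_{k<n}b_k(k/n)^{2H'}\le Cn^{\alpha-1}$ and $\|\Sigma_\alpha\|\le Cn^{1-\alpha}$. Therefore
\[
\En(Su)\le C\En(u)+CZ^2n^{\alpha-1}|u|^2\le C(1+Z^2)\,u^T\Sigma_\alpha^{-1}u.
\]
This says that $\|\Lambda^{1/2}S\Sigma_\alpha^{1/2}\|^2\le C(1+Z^2)$, so \eqref{eq:test} holds with the extra factor $1+Z^2$.
\end{remark}

\begin{remark}
Condition (A) remains true when $\alpha$ is decreased. In phase I, and for $\ell=n^H$, any positive lower bound for $\alpha$ is therefore enough to attain the optimal rate. We do not treat adaptation to $\alpha$ in the other phases, or adaptation to $s$.
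\end{remark}

\section{Mathematical Appendix}\label{sec:app}

A \emph{block} is a set of lags $\{k:2^i\le k<2^{i+1}\}$ with $i\ge0$. On this block $w_k\asymp w:=\Delta2^{iH}$ and $\sum k^{\alpha-2}\asymp(\Delta/w)^{2\kappa}$. So for any nondecreasing $e\ge0$ with $e(2w)\le4e(w)$,
\begin{equation}\label{eq:blocks}
\sum_{k\ge1}k^{\alpha-2}e(w_k)\asymp\sum_{w\in\{\Delta2^{iH}:\,i\ge0\}}(\Delta/w)^{2\kappa}e(w).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
For a sequence $u$ on $\mathbb Z$ put $\En_{\mathbb Z}(u)=\sum_kb_k\sum_{i\in\mathbb Z}(u_{i+k}-u_i)^2$. Suppose that $u$ is the sequence of Fourier coefficients of $\widehat u\in L^1$, and that each $(e^{ik\lambda}-1)\widehat u$ lies in $L^2$. Then Parseval's identity and \eqref{eq:bk} give $\En_{\mathbb Z}(u)=(2\pi)^{-1}\int|\widehat u|^2/f_\alpha$.

Let $y=\Sigma_\alpha^{-1}v$, extended by zero, and put $Q=y^Tv=(2\pi)^{-1}\int|\widehat y|^2f_\alpha$. The sequence with $\widehat u=f_\alpha\widehat y$ satisfies the above conditions and agrees with $v$ on $\{1,\dots,n\}$. Hence $\En(v)\le\En_{\mathbb Z}(u)=Q$.

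Now let $v^0$ be the extension of $v$ by zero. The Cauchy--Schwarz inequality gives $Q^2=(y^Tv)^2\le Q\,\En_{\mathbb Z}(v^0)$. Since $\sum_{k\ge i}b_k\le Ci^{\alpha-1}$, we have $\En_{\mathbb Z}(v^0)\le\En(v)+CR(v)$.

The first inequality shows that the eigenvalues of $\Sigma_\alpha^{1/2}\Lambda\Sigma_\alpha^{1/2}$ lie in $[0,1]$. Thus $\Lambda\Sigma_\alpha\Lambda\le\Lambda$. Under (A) the error covariance matrix is at most $C\Sigma_\alpha$, and the variance bound follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
The moving average representation \cite{MVN} gives
\begin{equation}\label{eq:lnd}
\Var\big(B(t+u)\,\big|\,B(t'),\ t'\le t\big)\ge cu^{2H}.
\end{equation}
So for $0=t_0<t_1<\dots<t_j$ with $j\le4$, the density of $(B(t_1),\dots,B(t_j))$ is at most $C\prod_i(t_i-t_{i-1})^{-H}$. In particular, $\sup_z\E L(z)\le C$.

(a) By \eqref{eq:lnd}, the squared correlation between $X_i$ and $V_{i,k}$ is at most $1-c$. Hence $\Var(X_i\mid V_{i,k})\ge cw_i^2$, which gives the density bound. Summing over $i$ gives the second claim.

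(b) By (a) we may assume that $\zeta$ is smaller than a constant depending on $H$. Put
\[
z=\theta/\ell,\qquad u=k/n,\qquad F_0(y,v)=\frac\ell{pq}F(\ell y,v),\qquad \overline F_0=\frac{\overline F}{pq}.
\]
Then $\iint F_0\le1$, and $F_0(y,v)=0$ unless $|y-z|\le\zeta$. For $t\in(0,1]$ and $i=\lceil nt\rceil$, let $Z(t)=F_0(B(i/n),V_{i,k})$ if $i\le n-k$, and $Z(t)=0$ otherwise. For $0<\beta\le\zeta$ let $Z_\beta(t)=\overline F_0(2\beta)^{-1}\ind\{|B(t)-z|\le\beta\}$. Then
\[
\int_0^1Z(t)\,dt=\frac{T_k(F)}{Npq},\qquad \int_0^1Z_\beta(t)\,dt\to\overline F_0L(z)\quad\text{a.s.\ as }\beta\downarrow0.
\]
By Fatou's lemma, it suffices to bound $\iint\Pi(t,t')\,dt\,dt'$ by a constant times a positive power of $\zeta$, uniformly in $\beta$, where
\[
\Pi(t,t')=\E\big[\{Z(t)-Z_\beta(t)\}\{Z(t')-Z_\beta(t')\}\big].
\]
Let $\eta=\zeta^{\gamma_1}\ge4\zeta$, with a small $\gamma_1>0$ to be chosen. Call $(t,t')$ separated if $t,t'\in[\eta,1-\eta]$ and $|t-t'|\ge\eta$.

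\emph{Separated pairs.} Let $\Sigma_{t,t'}$ and $p_{t,t'}$ be the covariance matrix and the density of $(B(t),B(t'))$. By \eqref{eq:lnd}, the eigenvalues of $\Sigma_{t,t'}$ lie in $[c\eta^{4H},2]$. Put $\gamma_0=H\wedge(1-H)$, $i=\lceil nt\rceil$ and $i'=\lceil nt'\rceil$. The covariance formula for $B$ gives
\[
\sup_{0\le t''\le1}|\Cov(V_{i,k},B(t''))|\le Cu^{\gamma_0},\qquad
|\Cov(V_{i,k},V_{i',k})|\le C(u/\eta)^{2-2H}.
\]
Replacing $t$ by $i/n$, or $t'$ by $i'/n$, changes $\Sigma_{t,t'}$ by $O(n^{-H})$. So, with or without these replacements, the covariance matrix of $(B(t),B(t'),V_{i,k},V_{i',k})$ is within $C\zeta^{\gamma_0}\eta^{-2}$ of $\operatorname{diag}(\Sigma_{t,t'},1,1)$. For small $\gamma_1$ its least eigenvalue is thus at least $c\eta^{4H}$.

The first derivatives of a Gaussian density, in its argument and in its covariance matrix, are uniformly bounded by a constant times a fixed negative power of the least eigenvalue. Hence for $|y-z|,|y'-z|\le\zeta$ and all $v,v'$, the density of this vector at $(y,y',v,v')$ is
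\[
p_{t,t'}(z,z)\phi(v)\phi(v')+O(\zeta^{\gamma_0}\eta^{-C_0}),
\]
where $C_0$ depends only on $H$. The same argument applies when one or both $V$ coordinates are omitted. Each of the four products in $\Pi$ therefore has expectation $\overline F_0^{\,2}p_{t,t'}(z,z)+O(\zeta^{\gamma_0}\eta^{-C_0})$. The leading terms cancel, so $\Pi=O(\zeta^{\gamma_0}\eta^{-C_0})$.

\emph{Other pairs.} Let $t<t'$. Since $Z,Z_\beta\ge0$,
\[
\Pi(t,t')\le\E Z(t)Z(t')+\E Z_\beta(t)Z_\beta(t').
\]
By the density bound after \eqref{eq:lnd}, the second term is at most $Ct^{-H}(t'-t)^{-H}$. So is the first when $i'-i\ge2k$, because the normalisation of the two increments cancels their factors $u^{-H}$. The integral of this bound over the non-separated pairs is $O(\eta^{1-H})$. When $i'-i<2k$, we use $Z(t')\le\ell/(pq)$ and $\E Z(t)\le Ct^{-H}$. These pairs contribute at most $Cu\ell/(pq)=Ck/(Npq)\le C\zeta$ to the integral of the first term.

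Altogether $\iint\Pi\le C(\zeta^{\gamma_0}\eta^{-C_0}+\eta^{1-H}+\zeta)$. A small enough $\gamma_1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Write $r=2^{-j}$, and note that $r\le2^{-j_0}\to0$. By continuity it suffices to bound $\En(G(X))$ for $G=f-\widetilde f$. Here $f$ is a finite convex combination of functions with kinks of sign $\varsigma$ in $I$, and $\widetilde f$ is such a combination for $(I',\varsigma')$. The function $G$ is $2M$-Lipschitz.

To the left and right of $I$, the function $f$ equals $f_-$ and $f_+$, the corresponding combinations of the branches. Both lie in $\mathscr G_s(M)$. Each component of $\varsigma(f_+-f_-)$ vanishes at a point of $I$, and has derivative at least $a-Cr$ within distance $12r$ of $I$. For large $n$ each component is thus nonpositive at the left end of $I$ and nonnegative at the right end. So $f_+-f_-$ has a zero $z\in I$. The same statements hold for $\widetilde f_\pm$ and $I'$.

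\medskip
\emph{Step 1: two deterministic properties of $G$.} Let $A_-$ and $A_+$ be the intervals of length $r$ adjacent to $I$.

\begin{itemize}
\item[(P1)] On at least one of $A_-,A_+$ we have $|G(x)-G(y)|\ge a|x-y|/8$ for all $x,y$.
\end{itemize}
Indeed, $\widetilde f$ agrees with a single member of $\mathscr G_s(M)$ on $A_-\cup I\cup A_+$. So the values of $G'$ at the midpoints of $A_-$ and $A_+$ differ by at least $a-Cr\ge a/2$. One of them has modulus at least $a/4$, and $G'$ varies by at most $2Mr$ inside each interval.

For the second property assume that $I'\subset[\theta-6r,\theta+6r]$. The constants $c_1,c_2,m_0$ depend only on $s,a,M$.
\begin{itemize}
\item[(P2)] Let $6r\le h\le c_1r^{1/s}$. Divide each of $W_-=[\theta-2h,\theta-h]$ and $W_+=[\theta+h,\theta+2h]$ into $m_0$ equal pieces. Then there are two pieces $A_1,A_2$ with $|G(x)-G(y)|\ge c_2r$ for all $x\in A_1$ and $y\in A_2$.
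\end{itemize}
On $W_\pm$ we have $G=G_\pm:=f_\pm-\widetilde f_\pm$. Since $z$ is at distance at least $r$ from the zero of $\widetilde f_+-\widetilde f_-$ in $I'$,
\[
|G_+(z)-G_-(z)|=|\widetilde f_+(z)-\widetilde f_-(z)|\ge ar/2.
\]
Let $P_\pm$ be the Taylor polynomial of $G_\pm$ of degree $m$ at $z$. Then $|G-P_\pm|\le Ch^s\le Cc_1^sr$ on $W_\pm$. Let $\omega$ be the oscillation over $W_-\cup W_+$ of the function that equals $P_\pm$ on $W_\pm$. After subtracting a common constant, $|P_\pm|\le\omega$ on $W_\pm$. Rescaling by $h$ and using the equivalence of norms on polynomials of degree $m$, we get
\[
|P_+(z)-P_-(z)|\le C_s\omega,\qquad \sup_{W_\pm}|P_\pm'|\le C_s\omega/h.
\]
The first inequality gives $\omega\ge ar/(2C_s)$. Take $m_0\ge4C_s$, and let $A_1,A_2$ be pieces on which the piecewise polynomial attains its maximum and minimum. By the second inequality, its values on $A_1$ and $A_2$ differ by at least $\omega/2$. For small $c_1$, the values of $G$ differ by at least $\omega/4$. This proves (P2).

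\medskip
\emph{Step 2: lower bounds at one lag.} Call an indicator $F$ \emph{good} at lag $k$ if $T_k(F)\ge\rho N\overline F/2$. All indicators used below are supported in $|v|\le4$ and satisfy $\overline F\ge cpq$. By Lemma~\ref{lem:count}(b) and Markov's inequality,
\begin{equation}\label{eq:good}
P\big(L(\theta/\ell)\ge\rho,\ F\text{ is not good}\big)\le C\zeta^\gamma.
\end{equation}
None of these indicators depends on $G$, on $I'$ or on the signs. For large $n$ we have $6r\le c_1r^{1/s}$.

\emph{Case 1: $w_k\le6r$.} Use the two indicators of
\[
\{x\in\text{left half of }A_\pm,\ \ 1/24\le v\le1/12\}.
\]
On these sets $x+w_kv\in A_\pm$. If both indicators are good, (P1) gives $\En_k(G(X))\ge cNrw_k^2$.

\emph{Case 2: $6r<w_k\le c_1r^{1/s}$.} Take $h=w_k$ in (P2). Use the indicators of $\{x\in A,\ x+w_kv\in A'\}$ for all pairs of pieces $A,A'$. If all are good, (P2) gives $\En_k(G(X))\ge cNr^2w_k$.

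In these two cases call the lag good if all its indicators are good. At a good lag, $\En_k(G(X))\ge cNe_r(w_k)$. In both cases $q$ is a constant, $p\ge cw_k$, and $|x-\theta|\le Cr^{1/s}$ on the support. Since $k/n=(w_k/\ell)^{1/H}$ and $k/(Nw_k)=(w_k/\ell)^{1/H-1}$, we have $\zeta\le Cr^c$.

\emph{Case 3: $k=1$ and $\Delta>c_1r^{1/s}$.} Take $h=c_1r^{1/s}$ in (P2) and put $\beta=c_2r/(8M)$. Place $\lfloor\Delta/\beta\rfloor\asymp\Delta/r$ disjoint half-open intervals $U$ of length $\beta$ in $[\theta,\theta+\Delta]$. Call $U$ good if the indicators of $\{x\in A,\ x+\Delta v\in U\}$ are good for all pieces $A$. Here $p=h/m_0$ and $q=\beta/\Delta$. Since $1\le J(r)\le CNr^2h$ and $\Delta\le1$, we have $1/(Npq)\le Cr$. So again $\zeta\le Cr^c$.

The function $G$ varies by at most $c_2r/4$ on $U$. By (P2), for at least one of the pieces $A_1,A_2$ we have $|G(x)-G(y)|\ge c_2r/4$ for all $x$ in that piece and all $y\in U$. A good $U$ therefore contributes at least $cr^2\cdot Nhr/\Delta$ to $\En_1(G(X))$. Different intervals $U$ involve different terms of this sum. If at least half of them are good, then
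\begin{equation}\label{eq:case3}
\En_1(G(X))\ge cNr^2h\ge cNr^{2+1/s}.
\end{equation}

\medskip
\emph{Step 3: proof of (b).} Call a block admissible if $w_k\le c_1r^{1/s}$ for all its lags. On $\Omega_n(\theta)$ we require the following at every level $j\ge j_0$ with $2^{-j}\ge\delta_n$: at least half of the lags in each admissible block are good and, if Case 3 applies, at least half of the intervals $U$ are good.

Apply Markov's inequality to the proportion of bad lags or bad intervals, and use \eqref{eq:good}. Each requirement fails on $\{L(\theta/\ell)\ge\rho\}$ with probability at most $C2^{-cj_0}$. There are $O(\log^2n)$ requirements, and $2^{-cj_0}\log^2n\to0$.

If $\Delta>c_1r^{1/s}$, then (b) follows from \eqref{eq:case3}, because $J(r)\le CNr^{2+1/s}$. Otherwise the block $\{1\}$ is admissible. The terms $k^{\alpha-2}e_r(w_k)$ are comparable within a block, so
\[
\En(G(X))\ge cN\sum_{k\text{ in admissible blocks}}k^{\alpha-2}e_r(w_k).
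\]
On the last admissible block $w_k\asymp r^{1/s}$, and so $e_r(w_k)\asymp r^{2+1/s}$. Since $e_r\le r^{2+1/s}$, all later lags together contribute to $J(r)$ at most a constant times the contribution of that block. This proves (b).

\medskip
\emph{Step 4: proof of (a).} Now $r=2^{-j_0}=n^{-o(1)}$, and we use only (P1). If $\Delta\le6r$, take the last block on which $w_k\le6r$ throughout. There $w_k\asymp r$, and Case 1 gives
\[
\En(G(X))\ge cN(\Delta/r)^{2\kappa}r^3\ge cn^\nu r^3.
\]
If $\Delta>6r$, we require in addition on $\Omega_n(\theta)$ that the two indicators of
\[
\{x\in\text{left half of }A_\pm,\ \ r/4\le\Delta v\le r/2\}
\]
are good at lag one. For these, $\zeta\le Cr+1/n+C/(Nr^2)\to0$, because $N\ge n^{1-H}$. Then (P1) gives $\En(G(X))\ge cNr^4/\Delta\ge cn^\nu r^4$. Both bounds exceed $n^{\nu/2}$ for large $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phases}]
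Apply \eqref{eq:blocks} to $e_r$. As a function of $w$, the summand is a power with exponent $2-2\kappa$ for $w\le r$, with exponent $1-2\kappa$ for $r\le w\le r^{1/s}$, and with exponent $-2\kappa$ for $w\ge r^{1/s}$.

If $r^{1/s}\le\Delta$, then $J(r)\asymp Nr^{2+1/s}$. This gives the case $\ell=n^H$ and phase I. Now let $\ell=1$ and $r^{1/s}\ge\Delta$. Then $N\Delta^{2\kappa}=n^\alpha$, and summing the geometric series gives
\[
J(r)\asymp
\begin{cases}
n^\alpha r^{2+(1-2\kappa)/s},&\kappa<1/2,\\
n^\alpha r^2\{1+\log(r^{1/s}/(r\vee\Delta))\},&\kappa=1/2,\\
n^{1-H}r^2,&\kappa>1/2,\ r\le\Delta,\\
n^\alpha r^{3-2\kappa},&1/2<\kappa<1,\ r\ge\Delta,\\
n^\alpha r\{1+\log(r/\Delta)\},&\kappa=1,\ r\ge\Delta,\\
n^{1-2H}r,&\kappa>1,\ r\ge\Delta.
\end{cases}
\]
We have $J(\Delta^s)\asymp n^{1-(2s+1)H}$, and for $\kappa>1/2$ we have $J(\Delta)\asymp n^{1-3H}$. These two relations determine which formula applies at $r=\delta_n$. Solving $J(r)\asymp1$ gives the table. In the two boundary cases the ratio inside the logarithm grows polynomially in $n$.
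\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
\emph{Upper bound.} Let $h=\varrho_n^{1/s}$ if $\kappa<1/2$, and $h=N^{-1/(2s+1)}$ otherwise. Then $h\to0$ and $Nh\to\infty$. Fit a polynomial of degree $m$ by least squares to the data with $X_i\in W=[x_0-h,x_0+h]$. Let $\widehat\mu(x_0)=\sum_iu_iY_i$ be its value at $x_0$, or zero if the fit is not unique.

Divide $W$ into $2m+1$ equal pieces. Apply Lemma~\ref{lem:count}(b) with $k=1$ to the indicators of $\{x\in\text{piece},\ |v|\le1\}$. On $\{L(x_0/\ell)\ge\rho\}$, apart from an event of vanishing probability, each piece contains at least $cNh$ design points. Points from $m+1$ alternate pieces have a uniformly invertible Vandermonde matrix in the variable $(x-x_0)/h$. So the Gram matrix has least eigenvalue at least $cNh$, and $|u_i|\le C\ind\{X_i\in W\}/(Nh)$.

On this event the conditional bias is at most $Ch^s\#\{i:X_i\in W\}/(Nh)$, a variable with mean $O(h^s)$. By (A), the conditional variance is at most
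\[
\frac C{(Nh)^2}\sum_{i,j}(1+|i-j|)^{-\alpha}\ind\{X_i,X_j\in W\}.
\]
By Lemma~\ref{lem:count}(a), the mean of this variable is at most
\[
\frac C{Nh}\Big\{1+\sum_{k\le n}k^{-\alpha}\Big(1\wedge\frac h{w_k}\Big)\Big\}\le C
\begin{cases}
1/\In(h),&\kappa<1/2,\\
(Nh)^{-1}+n^{-\alpha}\log n,&\kappa=1/2,\\
(Nh)^{-1}+n^{-\alpha},&\kappa>1/2.
\end{cases}
\]
The three cases correspond to $\alpha+H>1$, $=1$ and $<1$. Each bound is $O(\varrho_n^2)$, and Markov's inequality gives the claim.

\emph{Lower bound.} We apply \eqref{eq:two} to the functions $0$ and $\epsilon G$, where $\epsilon$ is a constant multiple of $1/K$. For each term in the definition of $\varrho_n$, it suffices to find $G\in\mathscr G_s(C)$ such that $G(x_0)$ has the order of that term and $\E\,\En(G(X))+\E R(G(X))\le C$.

Put $\chi_h(x)=\chi((x-x_0)/h)$, so that
\begin{equation}\label{eq:chi}
\|\chi_h(\cdot+y)-\chi_h\|_2^2\le C\min(h,y^2/h).
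\end{equation}
First take $G=h^s\chi_h$ with $h\le1$. By \eqref{eq:meanE}, \eqref{eq:R} and \eqref{eq:blocks}, the two expectations are always $O(Nh^{2s+1})$, and they are $O(h^{2s}\In(h))$ if $\kappa<1$. The choice $h=N^{-1/(2s+1)}$ gives the first term of $\varrho_n$. For $\kappa<1/2$, the choice $h=(N\Delta^{2\kappa})^{-1/(2s+1-2\kappa)}$ gives the second.

For $\kappa>1/2$, take the constant $G=n^{-\alpha/2}$. It has $\En=0$ and $R\le C$.

For $\kappa=1/2$, put
\[
q_n=\Big\lfloor\frac\alpha{4s}\log_2n\Big\rfloor,\qquad h_j=2^{-j}\ell,\qquad G=(n^\alpha q_n)^{-1/2}\sum_{j=1}^{q_n}\chi_{h_j}.
\]
Then $G(x_0)\asymp(n^{-\alpha}\log n)^{1/2}$. Also $G\in\mathscr G_s(C)$, because $h_j^{-s}\le n^{\alpha/4}$. By \eqref{eq:chi} and the triangle inequality,
\[
\|G(\cdot+y)-G\|_2^2\le C(n^\alpha q_n)^{-1}\min(y^2/h_{q_n},\ |y|,\ \ell).
\]
So \eqref{eq:meanE} and \eqref{eq:blocks} give $\E\,\En(G(X))\le CN\Delta n^{-\alpha}=C$. The second bound in \eqref{eq:R} and the triangle inequality give $\{\E R(G(X))\}^{1/2}\le C\sum_j2^{-j\alpha/4}\le C$.
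\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Here $\tau=(h/\Delta)^{1/H}\to\infty$ and $\tau/(Nh)\to0$. Also $\In(h)\le\In_*(h)$ for large $n$.

\emph{The boundary term.} If $g$ has compact support, \eqref{eq:R0} with $t=K\tau$ gives
\[
\E R(g_n(X))/\In(h)\le CK^\alpha\tau/(Nh)+CK^{\alpha-1}.
\]
As $K$ is arbitrary, the left side tends to zero. If $\kappa>1/2$ and only $g'$ has compact support, then $R(g_n(X))\le Cn^\alpha$, while $\In(h)/n^\alpha=(h/\ell)^{1-2\kappa}\to\infty$. By Lemma~\ref{lem:energy}, in both cases we may replace the quadratic form in \eqref{eq:info} by $\En(g_n(X))$.

\emph{Averaging over the path.} Let $e(y)=y^2\wedge1$ if $g$ has compact support, and $e(y)=y^2\wedge y$ otherwise. Then $\|g(\cdot+yv)-g\|_2^2\le C(1+v^2)e(y)$ for $y>0$. By \eqref{eq:blocks}, for $K\ge1$,
\begin{equation}\label{eq:dom}
Nh\sum_kb_k\,e(w_k/h)\le C\In_*(h),\qquad Nh\sum_{w_k>Kh}b_k\,e(w_k/h)\le CK^{-c}\In_*(h).
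\end{equation}
We have $\En_k(g_n(X))=T_k(F_k)$ with $F_k(x,v)=\{g_n(x+w_kv)-g_n(x)\}^2$. Moreover $\overline F_k=hS(w_k/h)$, where by Plancherel's theorem
\[
S(y)=\E\|g(\cdot+yV)-g\|_2^2=\frac1\pi\int|\widehat{g'}(\xi)|^2\,\frac{1-e^{-\xi^2y^2/2}}{\xi^2}\,d\xi.
\]
Fix $K$ and consider the lags with $w_k\le Kh$. The function $F_k\ind\{|v|\le K\}$ is at most $C_K(w_k/h)^2$, and it vanishes unless $|x-x_0|\le C_Kh$. After division by this upper bound, Lemma~\ref{lem:count}(b) applies with $\zeta\le C_K(h/\ell)^c\to0$, uniformly over these lags. The sum of the errors, with weights $b_k$, is $o(\In_*(h))$ by \eqref{eq:dom}.

It remains to bound the parts with $|v|>K$ or $w_k>Kh$, both in $\sum b_kT_k(F_k)$ and in $NL(x_0/\ell)\sum b_k\overline F_k$. By Lemma~\ref{lem:count}(a), \eqref{eq:dom} and $\sup_z\E L(z)\le C$, their means are at most
\[
C\In_*(h)\big\{\E(1+V^2)\ind\{|V|>K\}+K^{-c}\big\}.
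\]
Letting first $n$ and then $K$ tend to infinity gives
\[
\E\Big|\En(g_n(X))-L(x_0/\ell)\,Nh\sum_{k\ge1}b_kS(w_k/h)\Big|=o(\In_*(h)).
\]

\emph{The constant.} If $\kappa<1$, dominated convergence of Riemann sums gives
\[
\tau^{1-\alpha}\sum_kb_kS\big((k/\tau)^H\big)\to b_*\int_0^\infty t^{\alpha-2}S(t^H)\,dt=c_*|g|_\kappa^2.
\]
The last equality follows from Fubini's theorem and
\[
\int_0^\infty2t^{\alpha-2}\big(1-e^{-\xi^2t^{2H}/2}\big)\,dt=\frac{2^{1-\kappa}\Gamma(1-\kappa)}{1-\alpha}|\xi|^{2\kappa}.
\]
Next, $S(y)/y^2$ is bounded by $|g|_1^2$ and tends to $|g|_1^2$ as $y\downarrow0$. If $\kappa>1$, then $\sum b_kk^{2H}<\infty$ and dominated convergence gives the stated constant. If $\kappa=1$, then for each $\epsilon>0$ the lags $k>\epsilon\tau$ contribute $O((\Delta/h)^2)$ to $\sum b_kS(w_k/h)$, while $\sum_{k\le\epsilon\tau}b_kk^{2H}\sim(b_*/H)\log(h/\Delta)$. Letting $\epsilon\downarrow0$ gives the stated constant. This proves \eqref{eq:info}.

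\emph{The likelihood ratios.} Given $B$, the log-likelihood ratios are jointly Gaussian. Their covariances are $g_n(X)^T\Sigma_\alpha^{-1}\widetilde g_n(X)/\In_*(h)$, and each mean is minus half the corresponding variance. By \eqref{eq:info}, polarisation and the continuity of $L$, these moments converge in probability to the conditional moments of the stated limit. The conditional characteristic functions are bounded, so their expectations converge as well.
\end{proof}

\end{document}
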